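# Cayley graphs and the worst case of the max-cut eigenvalue bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a vertex-transitive graph, the Delorme–Poljak bound $\varphi$ on the maximum cut $\mathrm{mc}$ is given by a single eigenvalue. We show that this symmetry does not improve the worst case of $\varphi$, nor that of its standard strengthenings.

From any graph with nonnegative weights we construct a Cayley graph of an alternating group which has, relative to the total weight, almost the same maximum cut, almost the same $\varphi$, and almost the same value at every level of the Sherali–Adams and Lasserre hierarchies. In particular, the supremum of $\varphi/\mathrm{mc}$ over simple Cayley graphs is the Goemans–Williamson ratio $1.1382\ldots$. The supremum over arc-transitive graphs is the same. Cayley graphs of $p$-groups of derived length at most $k$ come within $2^{-k}/5$ of it. Thus the ratio $1.1306\ldots$ of the 5-cycle, which is extremal for abelian groups, is exceeded with derived length at most five.

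*Key words:* Max-cut, eigenvalues, Cayley graphs, integrality gap.

## 1. Introduction

All graphs in this paper are finite and loopless. A weighted graph $G$ has nonnegative edge weights $w_{ij}$ with positive sum $W(G)$, and in a simple graph every edge has weight 1. Delorme and Poljak [9] bounded the maximum weight $\mathrm{mc}(G)$ of a cut by

$$\varphi(G)=\min_{\sum u_i=0}\tfrac n4\,\lambda_{\max}(L+\operatorname{diag}(u)),\tag{1}$$

where $L$ is the Laplacian and $n$ the number of vertices. They proved

$$\varphi(G)\leqslant\frac{25+5\sqrt5}{32}\,\mathrm{mc}(G)=1.1306\ldots\,\mathrm{mc}(G)\tag{2}$$

for weakly bipartite graphs, and conjectured it in general. The true supremum of $\varphi/\mathrm{mc}$ is

$$\gamma=\max_{0<\theta\leqslant\pi}\frac{\pi(1-\cos\theta)}{2\theta}=1.1382\ldots,\tag{3}$$

by results of Goemans and Williamson [11] and of Feige and Schechtman [10].

Vertex-transitive graphs have a special place in [9]. For them the minimum in (1) occurs at $u=0$, so that $\varphi=\frac n4\lambda_{\max}(L)$, and they include the extremal example $C_5$ for (2). The graphs of [10] are discretized spheres, and the discretization destroys the symmetry. One may therefore hope that (2), or some ratio below $\gamma$, holds for vertex-transitive graphs. One may also hope that stronger relaxations do better on them than in general. We show that both hopes fail.

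Section 2 introduces *multiplicative* bounds. They include $\varphi$, every level of the Sherali–Adams and Lasserre hierarchies, and $\mathrm{mc}$ itself. The main result is in Section 3. It gives an explicit Cayley graph on which all multiplicative bounds, divided by the total weight, are simultaneously close to their values on a prescribed graph. So every integrality gap for such a bound is approached by Cayley graphs, whether or not its value is known.

Sections 4 and 5 concern $\varphi$ alone. In Section 4 we find the best lower bound on the fraction of edges in a maximum cut of an arc-transitive graph, in terms of $\varphi/W$. In Section 5 we treat solvable groups. For nilpotent groups, (2) holds when the weights are invariant under conjugation. Without that assumption, the worst ratio tends to $\gamma$ exponentially fast in the derived length.

The arc-transitive graphs of Karloff [14] and of Alon and Sudakov [1] are worst cases for hyperplane rounding, but they satisfy $\varphi=\mathrm{mc}$. Conlon and Zhao [8] proved that, on vertex-transitive graphs, the second eigenvalue in absolute value determines the discrepancy up to a constant factor. Bannink, Briët, Labib and Maassen [3] showed that the factor given by Grothendieck's inequality is optimal, in a setting that allows real weights and compact groups.

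For $\varphi$ alone, weighted vertex-transitive examples can also be assembled from [10] and the approximation of spheres by permutation orbits due to Matoušek and Rödl [19]. Section 4 refines that idea. It applies to Euclidean configurations, and does not preserve the constraints of the stronger bounds. The construction of Section 3 is combinatorial. It draws on Houghton's groups [12], on the catalytic shift of Leung, Toner and Watrous [18], and on the use of a minimum as a stable marker [6].

## 2. Multiplicative bounds

Suppose that for every finite set $V$ we are given a compact set $K(V)$ of symmetric $V\times V$ matrices, with unit diagonal and entries in $[-1,1]$, which contains all *cut matrices* $xx^{\mathrm T}$, $x\in\{\pm1\}^V$. Assume the following.

**(P)** If $X\in K(V)$ and $f:U\to V$ is any map, then $(X_{f(u)f(u')})_{u,u'\in U}\in K(U)$.

**(M)** The entrywise product of two members of $K(V)$ is in $K(V)$.

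We then call

$$b(G)=\max_{X\in K(V)}\ \sum_{ij\in E}w_{ij}\frac{1-X_{ij}}2$$

a *multiplicative bound*, and write $\bar b(G)=b(G)/W(G)$. Here are the main examples. In each of them (P) follows by substituting variables.

- The cut matrices alone give $b=\mathrm{mc}$.
- The *correlation matrices*, that is, the positive semidefinite matrices with unit diagonal, give $b=\varphi$. This is the dual description of (1); see [9, Section 4] and [23]. Property (M) is Schur's product theorem.
- For fixed $k\geqslant2$, require every principal submatrix of order at most $k$ to be a convex combination of cut matrices. This imposes all valid inequalities on $k$ vertices, and $k=3$ gives the triangle inequalities. To verify (M), multiply two independent random sign vectors coordinatewise.
- Let $\tilde{\mathbb E}$ be a linear functional on the functions on $\{\pm1\}^V$, with $\tilde{\mathbb E}1=1$. Put $y_S=\tilde{\mathbb E}\prod_{i\in S}x_i$ and $X_{ij}=\tilde{\mathbb E}x_ix_j$. Level $k\geqslant2$ of the *Sherali–Adams* hierarchy requires $\tilde{\mathbb E}f\geqslant0$ for all nonnegative $f$ depending on at most $k$ variables. Level $k\geqslant1$ of the *Lasserre* hierarchy requires $(y_{S\triangle T})_{|S|,|T|\leqslant k}$ to be positive semidefinite. If $y$ and $y'$ are feasible, so is $(y_Sy'_S)$, by the two preceding arguments respectively.

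An intersection of such families again satisfies (P) and (M).

The first lemma is a standard way of removing weights.

**Lemma 1.** *For every weighted graph $G$ and $\varepsilon>0$ there is a simple graph $G'$ with $\overline{\mathrm{mc}}(G')\leqslant\overline{\mathrm{mc}}(G)+\varepsilon$ and $\bar b(G')\geqslant\bar b(G)-\varepsilon$ for all multiplicative bounds $b$. One may also require either that $G'$ has a homomorphism to $G$, or that it is connected and has at least three vertices.*

**Proof.** Scale the weights to be at most 1. Replace each vertex by $M$ copies, and join each copy of $i$ to each copy of $j$ independently with probability $w_{ij}$. Projection onto $G$ is a homomorphism.

Fix a bipartition of the copies. Choosing one random copy of each vertex shows that the expected size of its cut is at most $M^2\mathrm{mc}(G)$. There are $2^{nM}$ bipartitions. By Hoeffding's inequality, with probability tending to 1 as $M\to\infty$, all cuts have size at most $(\mathrm{mc}(G)+o(1))M^2$, and there are $(w_{ij}+o(1))M^2$ edges above each pair $ij$. The inequality for $b$ follows by applying (P) to the projection.

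For the connected version, add fewer than $nM$ edges. This changes the normalized values by $o(1)$. □

Now let $G$ have vertices $1,\dots,n$. Let $g_1,\dots,g_n$ be elements of a finite group $\Gamma$, with $g_i\neq g_j$ on every edge. For each $\sigma\in\Gamma$ and each edge $ij$, put weight $w_{ij}$ on the pair $\{\sigma g_i,\sigma g_j\}$, adding weights that fall on the same pair. The result is a weighted Cayley graph of $\Gamma$. Borrowing a term from [9], we call it the *amalgam of translates* of $G$.

**Lemma 2.** *An amalgam of translates $H$ of $G$ satisfies $\bar b(H)\leqslant\bar b(G)$ for every multiplicative bound $b$. If $G$ is simple with $m$ edges, and the $2m$ elements $g_i^{-1}g_j$ given by ordered adjacent pairs are distinct, then $H$ is simple of degree $2m$.*

**Proof.** Let $Y\in K(\Gamma)$. By (P), applied to $i\mapsto\sigma g_i$, each translate contributes at most $b(G)$ to the value of $Y$. Hence $b(H)\leqslant|\Gamma|b(G)$, while $W(H)=|\Gamma|W(G)$.

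The weight of $\{\tau,\tau s\}$ is the sum of $w_{ij}$ over ordered pairs with $g_i^{-1}g_j=s$. This gives the second assertion. □

## 3. Cayley graphs of alternating groups

We now choose the group so that the inequality of Lemma 2 is almost an equality.

**Theorem 1.** *Let $G$ be a weighted graph on $n$ vertices, and let $\ell\geqslant4$ be even. There is a weighted Cayley graph $H$ of the alternating group $A_{n\ell+1}$ such that*

$$\Bigl(1-\frac4{\ell+1}\Bigr)\bar b(G)\leqslant\bar b(H)\leqslant\bar b(G)\tag{4}$$

*for every multiplicative bound $b$, including $b=\mathrm{mc}$. If $G$ is simple with $m$ edges, then $H$ is simple of degree $2m$. If $G$ is connected and $n\geqslant3$, then $H$ is connected.*

**Proof.** (i) *The graph.* Let $P$ consist of a *centre* $o$ and of $n$ *rows*, row $i$ having the places $(i,1),\dots,(i,\ell)$. Let $\Gamma$ be the alternating group on $P$, with $(\sigma g)(x)=\sigma(g(x))$. Let $g_i$ be the cycle

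$$o\mapsto(i,\ell)\mapsto(i,\ell-1)\mapsto\dots\mapsto(i,1)\mapsto o.$$

It has odd length, so it lies in $\Gamma$. Let $H$ be the corresponding amalgam of translates of $G$.

For $i\neq j$, the element $g_i^{-1}g_j$ sends $o$ to $(j,\ell)$, and its inverse sends $o$ to $(i,\ell)$. These elements are therefore distinct. Lemma 2 gives the upper bound in (4) and the assertion about simple graphs.

(ii) *Labels.* Fix a linear order on $P$. View $\sigma\in\Gamma$ as an arrangement of ordered cards, with card $\sigma(x)$ at place $x$. To pass from $\sigma$ to $\sigma g_i$, one moves the central card to $(i,1)$, advances the cards of row $i$ by one place, and moves the card from $(i,\ell)$ to the centre.

For each $\sigma$ we give every card $c$ a label $f_\sigma(c)\in\{1,\dots,n\}$. A card in row $i$ gets label $i$ if its place precedes the place of the smallest card of that row. All other cards, including the central one, get label 1.

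Call $(\sigma,i)$ *regular* if the smallest of the $\ell+1$ cards in row $i$ and the centre lies neither at $o$ nor at $(i,\ell)$. As $\sigma$ runs through a coset $\sigma\langle g_i\rangle$, this card visits each of the $\ell+1$ places once. Thus, for each $i$, the pair $(\sigma,i)$ is irregular for exactly a fraction $2/(\ell+1)$ of all $\sigma$.

Suppose $(\sigma,i)$ is regular. Then row $i$ has the same smallest card in $\sigma$ and in $\sigma g_i$. The cards that preceded it still do so, and they are joined by $\sigma(o)$. The card leaving the row has label 1 both before and after the move. The other rows do not change. Hence

$$f_{\sigma g_i}(\sigma(o))=i,\qquad f_{\sigma g_i}(c)=f_\sigma(c)\quad\text{for }c\neq\sigma(o).\tag{5}$$

(iii) *The lower bound.* Let $X$ attain $b(G)$, and define

$$Y_{\sigma\tau}=\prod_{c}X_{f_\sigma(c),\,f_\tau(c)}\qquad(\sigma,\tau\in\Gamma),$$

the product being over all cards. Each factor is a matrix in $K(\Gamma)$ by (P), so $Y\in K(\Gamma)$ by (M).

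Let $ij$ be an edge of $G$, and suppose that $(\sigma,i)$ and $(\sigma,j)$ are both regular. By (5), the card $\sigma(o)$ contributes the factor $X_{ij}$ to $Y_{\sigma g_i,\sigma g_j}$, and every other card contributes a diagonal entry of $X$. Therefore

$$Y_{\sigma g_i,\sigma g_j}=X_{ij}.$$

This holds for at least a fraction $1-4/(\ell+1)$ of all $\sigma$. All terms of the objective function are nonnegative, so

$$b(H)\geqslant\Bigl(1-\frac4{\ell+1}\Bigr)|\Gamma|\,b(G).$$

This proves (4).

(iv) *Connectivity.* If $G$ is connected, the connection set of $H$ generates all the elements $g_i^{-1}g_j$. Add a point $z$ to $P$, and form the graph consisting of the $n$ paths $z,(i,1),\dots,(i,\ell),o$. For $n\geqslant3$ it is 2-connected, bipartite, and not a cycle.

Wilson [25] proved that, in the sliding puzzle on such a graph, the closed walks of the blank from $z$ produce exactly the alternating group on the other vertices. Up to backtracking, these walks are products of cycles formed by two paths $i,j$. Such a cycle produces $g_i^{-1}g_j$ or its inverse. Hence the connection set generates $\Gamma$. □

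**Corollary 1.** *For every weighted graph $G$ and $\varepsilon>0$ there are infinitely many connected simple Cayley graphs $H$ of alternating groups, all of the same degree, such that*

$$\overline{\mathrm{mc}}(H)\leqslant\overline{\mathrm{mc}}(G)+\varepsilon,\qquad\bar b(H)\geqslant\bar b(G)-\varepsilon$$

*for every multiplicative bound $b$. In particular, $b/\mathrm{mc}$ has the same supremum over connected simple Cayley graphs as over all weighted graphs.*

**Proof.** Apply Lemma 1, and then Theorem 1 with all large even $\ell$. □

**Corollary 2.** *The following hold for connected simple Cayley graphs of alternating groups.*

(i) *The supremum of $\varphi/\mathrm{mc}$ is $\gamma$. For every fixed $k$, it remains $\gamma$ when all valid inequalities on $k$ vertices are added to the semidefinite program for $\varphi$.*

(ii) *For every fixed Sherali–Adams level, the supremum of $b/\mathrm{mc}$ is 2.*

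(iii) *There is a constant $C$ such that, for every sufficiently small $\varepsilon>0$, one of these graphs has*

$$\bar\varphi\geqslant\tfrac12+\varepsilon,\qquad\overline{\mathrm{mc}}\leqslant\tfrac12+\frac{C\varepsilon}{\log(1/\varepsilon)}.$$

**Proof.** By Corollary 1 it suffices to have the same statements for weighted graphs. There, the first part of (i) is proved in [10, 11]. The second is due to Khot and Vishnoi [17] for $k=3$, and to Raghavendra and Steurer [24] for every fixed $k$. Statement (ii) is contained in [7], and (iii) in [16]. □

Part (iii) shows that the theorem of Conlon and Zhao has no one-sided form. If a vertex-transitive graph has least adjacency eigenvalue $\lambda_{\min}$, then $\varphi-W/2=n|\lambda_{\min}|/4$. The surplus $\mathrm{mc}-W/2$ can be an arbitrarily small fraction of this number.

## 4. Arc-transitive graphs

A simple graph is *arc-transitive* if its automorphism group is transitive on vertices and on ordered adjacent pairs. Averaging an optimal correlation matrix over this group gives one whose entry on every edge is $1-2\bar\varphi$. Hyperplane rounding [11] then yields

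$$\overline{\mathrm{mc}}\geqslant\frac1\pi\arccos(1-2\bar\varphi).\tag{6}$$

We show that no part of this curve can be improved. Without a symmetry requirement, the related bound in terms of the vector chromatic number was shown to be tight by Juliano [13].

**Theorem 2.** *For every $\theta\in(\pi/2,\pi)$ and $\varepsilon>0$ there is a connected arc-transitive graph $H$ with*

$$\bar\varphi(H)\geqslant\frac{1-\cos\theta}2-\varepsilon,\qquad\overline{\mathrm{mc}}(H)\leqslant\frac\theta\pi+\varepsilon.$$

*In particular, the supremum of $\varphi/\mathrm{mc}$ over arc-transitive graphs is $\gamma$.*

We first modify the graphs of [10] so that all edges have exactly the same inner product. We use Borell's inequality [5] in the following form (see also [15]). If $Z,Z'$ are standard Gaussian vectors in $\mathbb R^d$ with coordinatewise correlation $\cos\theta<0$, then every measurable $f:\mathbb R^d\to\{\pm1\}$ satisfies

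$$\Pr(f(Z)\neq f(Z'))\leqslant\theta/\pi.\tag{7}$$

**Lemma 3.** *For $\theta\in(\pi/2,\pi)$ and $\varepsilon>0$ there are a simple graph $G$, a correlation matrix $X$ and a number $r<0$ such that $\overline{\mathrm{mc}}(G)\leqslant\theta/\pi+\varepsilon$, $|r-\cos\theta|\leqslant\varepsilon$, and $X_{ij}=r$ on every edge.*

**Proof.** Let $D$ be a large integer and $\delta=D^{-3}$. By the law of large numbers, we can choose $d$ so that the directions $z,z'$ of $Z,Z'$ satisfy $|\langle z,z'\rangle-\cos\theta|\leqslant\delta/2$ with probability at least $1-1/D$. As in [10], partition the unit sphere into cells of equal measure and diameter at most $\delta/4$. Let $n$ be their number, and choose a point $v_i$ in cell $i$.

Sample $m=Dn$ independent pairs $(z,z')$, and regard each as an edge between its two cells. By (7) and Hoeffding's inequality, the probability that some cut contains more than $(\theta/\pi+D^{-1/2})m$ edges is at most $2^ne^{-2n}<\frac12$.

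Call a sampled edge $ij$ *bad* if $|\langle v_i,v_j\rangle-\cos\theta|>\delta$, or if one of its ends meets at least $D^2$ other sampled edges. Each end meets at most $2D$ other edges in expectation. So an edge is bad with probability at most $5/D$, and with probability at least $\frac12$ there are at most $10m/D$ bad edges.

Fix an outcome with both properties. Delete the bad edges, which include all loops, and turn multiplicities into weights. In the resulting graph each vertex has at most $D^2$ neighbours, and

$$\overline{\mathrm{mc}}\leqslant\frac{\theta/\pi+D^{-1/2}}{1-10/D}.$$

Put $R_{ij}=\cos\theta-\langle v_i,v_j\rangle$ on edges, and $R_{ij}=0$ elsewhere. The absolute row sums of $R$ are at most $1/D$, so $R+I/D$ is positive semidefinite. Hence

$$X=\frac{(\langle v_i,v_j\rangle)_{i,j}+R+I/D}{1+1/D}$$

is a correlation matrix. Its entry on every edge is $r=\cos\theta/(1+1/D)$. Take $D$ large, apply Lemma 1, and pull $X$ back along the homomorphism. □

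**Proof of Theorem 2.** Take $G,X,r$ from Lemma 3, and delete isolated vertices. Let $(Z_1,\dots,Z_n)$ be a centred Gaussian vector with covariance $X$. Approximate the identity in Gaussian $L^2$ by a step function $q$ with finite range $Q$, so closely that on edges

$$\frac{\mathbb E\,q(Z_i)q(Z_j)}{\mathbb E\,q(Z_i)^2}<\min(0,r+\varepsilon).\tag{8}$$

The law of $(q(Z_1),\dots,q(Z_n))$ has the same marginal on all ordered adjacent pairs $(i,j)$. The probability measures on $Q^n$ with this property form a rational polytope. We may therefore replace the law by a rational point of the polytope for which (8) still holds.

Write this measure as the uniform distribution on the columns of an $n\times N$ array, and let $a_1,\dots,a_n\in Q^N$ be the rows. The group $S_N$ acts on words by permuting coordinates. Equality of the marginals says that all pairs $(a_i,a_j)$ with $i,j$ adjacent lie in one orbit $O$ of $S_N$ on $Q^N\times Q^N$. This orbit is symmetric, since it also contains $(a_j,a_i)$.

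Let $H$ have the orbit of $a_1$ as its vertex set and $O$ as its set of arcs. All its vertices have the same nonzero Euclidean length. By (8), after normalization adjacent vertices have inner product less than $\min(0,r+\varepsilon)$. Thus $H$ is loopless and arc-transitive, and

$$\bar\varphi(H)\geqslant\frac{1-r-\varepsilon}2\geqslant\frac{1-\cos\theta}2-\varepsilon.$$

For a uniformly random $\sigma\in S_N$, the map $i\mapsto\sigma a_i$ sends each edge of $G$ to a uniformly random edge of $H$. Pulling back a maximum cut of $H$ gives $\overline{\mathrm{mc}}(H)\leqslant\overline{\mathrm{mc}}(G)$. Finally, the components of $H$ are isomorphic and arc-transitive, so we may keep just one of them. □

## 5. Solvable groups

We begin with a case in which the conjectured inequality (2) is true. It follows quickly from a theorem of Goemans, proved in [2]: for unit vectors $z_i$ in the plane,

$$\sum_{ij\in E}w_{ij}\frac{1-\langle z_i,z_j\rangle}2\leqslant\frac{25+5\sqrt5}{32}\,\mathrm{mc}(G).\tag{9}$$

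Recall that a finite group is *monomial* if each irreducible character is induced from a one-dimensional character of a subgroup. All nilpotent groups are monomial.

**Proposition 1.** *Let $H$ be a weighted Cayley graph of a monomial group $\Gamma$, in which $\{\sigma,\sigma s\}$ has weight $w(s)$. If $w$ is constant on conjugacy classes, then $H$ satisfies* (2). *In particular, all weighted Cayley graphs of abelian groups satisfy* (2).

**Proof.** Since $w$ is a class function, the least adjacency eigenvalue is $\lambda=\sum_sw(s)\chi(s)/\chi(1)$ for some irreducible character $\chi$. Let $\chi$ be induced from the one-dimensional character $\kappa$ of a subgroup $\Lambda$. The formula for induced characters gives $\lambda=\sum_{s\in\Lambda}w(s)\kappa(s)$.

Choose a representative $t$ and an independent uniform sign $\epsilon_t$ for each left coset of $\Lambda$. Put $z(ts)=\epsilon_t\kappa(s)$ for $s\in\Lambda$. The expectation of $\overline{z(\sigma)}z(\sigma s)$ is $\kappa(s)$ if $s\in\Lambda$, and 0 otherwise. Hence the left side of (9) has expectation

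$$\tfrac14|\Gamma|\Bigl(\sum_sw(s)-\lambda\Bigr)=\varphi(H).\qquad\square$$

Invariance under conjugation cannot be dropped, even for $p$-groups.

**Theorem 3.** *For every prime $p$ and integer $k\geqslant1$ there is a connected simple Cayley graph $H$ of a finite $p$-group of derived length at most $k$ such that*

$$\frac{\varphi(H)}{\mathrm{mc}(H)}>\gamma-\frac{2^{-k}}5.$$

*For $k=5$ the ratio exceeds $1.1319$, so that $H$ violates* (2).

Iterated wreath products have been used in Euclidean Ramsey theory to place point sets in solvable orbits [4, 22]. Here we need an approximation whose error depends only on the derived length, and not on the number of points.

Fix $p$ and $n$. Let $C_k$ be the closure of the set of $n\times n$ matrices $(\langle g_iv,g_jv\rangle)$, where the $g_i$ belong to a finite $p$-group of derived length at most $k$ acting orthogonally on a Euclidean space, and $v$ is a unit vector. The set $C_k$ is compact. It is also convex, because a direct product of groups acts on the direct sum of their spaces.

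By a *complex Gaussian vector with covariance $Y$* we mean $(U+\mathrm iU')/\sqrt2$, where $U,U'$ are independent centred real Gaussian vectors with covariance $Y$.

**Lemma 4.** *Let $\eta$ be a random vector in $\mathbb C^n$.*

(i) *If $|\eta_i|=1$ for all $i$, then $\operatorname{Re}\mathbb E\,\eta\eta^*\in C_1$.*

(ii) *If $|\eta_i|=|\xi_i|$ for all $i$, where $\xi$ is complex Gaussian with covariance $Y\in C_k$, then $\operatorname{Re}\mathbb E\,\eta\eta^*\in C_{k+1}$.*

**Proof.** Part (i) follows from convexity and from the density in the circle of the roots of unity of $p$-power order.

For (ii), let $B$ be a real symmetric matrix, and set

$$h(z)=\max\{y^*By:\ |y_i|=|z_i|\text{ for all }i\}.$$

This function is continuous and has at most quadratic growth. We have $\mathbb E\,\eta^*B\eta\leqslant\mathbb E\,h(\xi)$. By the separation theorem, it suffices to prove that

$$\max_{Y'\in C_{k+1}}\operatorname{tr}(BY')\geqslant\mathbb E\,h(\xi).\tag{10}$$

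The right side is continuous in $Y$. So we may assume $Y_{ij}=\langle g_iv,g_jv\rangle$ for an action on $\mathbb R^d$ of a finite $p$-group $\Gamma$ of derived length at most $k$.

Take independent complex Gaussian vectors $\omega_1,\dots,\omega_M\in\mathbb C^d$ with covariance $I$. On $\Omega=\Gamma\times\{1,\dots,M\}$, with the uniform probability measure, define $F(\sigma,t)=\omega_t^{\mathrm T}\sigma v$. Let $\Gamma$ act on $\mathbb C^\Omega$ by $(gF)(\sigma,t)=F(\sigma g,t)$. For fixed $\sigma$, the vectors

$$z(\sigma,t)=\bigl((g_iF)(\sigma,t)\bigr)_{i=1}^n,\qquad t=1,\dots,M,$$

are independent copies of $\xi$. Almost surely, as $M\to\infty$, we have $\|F\|\to1$, and the average of $h(z(\sigma,t))$ over $\Omega$ tends to $\mathbb E\,h(\xi)$.

Let $\Delta$ be the group of diagonal operators on $\mathbb C^\Omega$ whose entries are $p^s$-th roots of unity. Then $\Delta\rtimes\Gamma$ is a finite $p$-group of derived length at most $k+1$, acting orthogonally on the underlying real space. For large $s$ we can choose $D_1,\dots,D_n\in\Delta$, separately at each point of $\Omega$, so that $((D_ig_iF)(\sigma,t))_i$ comes arbitrarily close to attaining $h(z(\sigma,t))$. The real Gram matrices of the vectors $D_ig_iF/\|F\|$ prove (10). □

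Call a power series *admissible* if it has only odd powers, and its coefficients are nonnegative with sum 1. Write $\psi[X]$ for the matrix $(\psi(X_{ij}))$. By Schur's theorem, an admissible series takes correlation matrices to correlation matrices. Put

$$a_k=1-(2-\pi/2)\,2^{-k}.$$

**Lemma 5.** *For each $k\geqslant1$ there is an admissible series $\psi_k$, with linear coefficient at least $a_k$, such that $\psi_k[X]\in C_k$ for every correlation matrix $X$.*

**Proof.** Let $\zeta$ be complex Gaussian with covariance $X$. Hermite expansions below refer to the underlying real standard Gaussian coordinates.

For $k=1$, take $\eta_i=\zeta_i/|\zeta_i|$. Then $\mathbb E\,\eta_i\bar\eta_j=\sum_l\beta_lX_{ij}^l$, where $\beta_l$ is the squared norm of the Hermite component of degree $l$ of $z/|z|$. This function is odd and has norm 1, so the series is admissible. Moreover $\beta_1\geqslant(\mathbb E|\zeta_i|)^2=\pi/4=a_1$. Apply Lemma 4(i).

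For the induction step, put $a=a_k$ and write $\psi_k(t)=at+(1-a)\chi(t)$ with $\chi$ admissible. Let $\zeta'$ be complex Gaussian with covariance $\chi[X]$, independent of $\zeta$. Set

$$\xi=\sqrt a\,\zeta+\sqrt{1-a}\,\zeta',\qquad\eta_i=|\xi_i|\frac{\zeta_i}{|\zeta_i|}.$$

The covariance of $\xi$ is $\psi_k[X]\in C_k$. By Lemma 4(ii), $\operatorname{Re}\mathbb E\,\eta\eta^*\in C_{k+1}$.

Now $\eta_i$ is a fixed odd function of $(\zeta_i,\zeta'_i)$, of norm 1. Let $\beta_{lm}$ be the squared norm of its Hermite component of degree $l$ in $\zeta_i$ and degree $m$ in $\zeta'_i$. Then $\mathbb E\,\eta_i\bar\eta_j=\psi_{k+1}(X_{ij})$, where

$$\psi_{k+1}(t)=\sum_{l+m\text{ odd}}\beta_{lm}\,t^l\chi(t)^m.$$

This series is admissible. Its linear coefficient is at least $\beta_{10}\geqslant c^2$, with

$$c=\mathbb E\,\eta_i\bar\zeta_i=\mathbb E\,|\xi_i||\zeta_i|.$$

To estimate $c$, let $u_j$ be the squared norm of the Hermite component of degree $2j$ of the even function $u(x,y)=\sqrt{(x^2+y^2)/2}$. We have $\sum u_j=\mathbb E\,u^2=1$ and $\sum2ju_j=\mathbb E|\nabla u|^2=\frac12$. The correlation of $\xi_i$ and $\zeta_i$ is $\sqrt a$, so

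$$c=\sum_ju_ja^j\geqslant\sum_ju_j\bigl(1-j(1-a)\bigr)=1-\frac{1-a}4.$$

Hence $c^2\geqslant1-(1-a)/2=a_{k+1}$. □

**Proof of Theorem 3.** Let $\theta=2.3311\ldots$ attain the maximum in (3), and take $G,X,r$ from Lemma 3 with $\varepsilon$ small. Since $r<0$ and $\psi_k$ is admissible, $\psi_k(r)\leqslant a_kr$. By Lemma 5 there are a finite $p$-group $\Gamma$ of derived length at most $k$, elements $g_i\in\Gamma$, and a unit vector $v$ such that on every edge

$$\langle g_iv,g_jv\rangle\leqslant a_kr+\varepsilon.$$

Replace $\Gamma$ by $\Gamma\times(\mathbb Z/p^2\mathbb Z)^n$, with the second factor acting trivially, and replace $g_i$ by $(g_i,e_i)$. The elements $g_i^{-1}g_j$, $i\neq j$, are now distinct. By Lemma 2, the amalgam of translates $H$ is simple and $\overline{\mathrm{mc}}(H)\leqslant\theta/\pi+\varepsilon$. Assigning the vector $\sigma v$ to the vertex $\sigma$ gives $\bar\varphi(H)\geqslant(1-a_kr-\varepsilon)/2$.

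As $\varepsilon\to0$, the resulting lower bound on the ratio tends to

$$\frac{\pi(1-a_k\cos\theta)}{2\theta}=\gamma-\frac{\pi|\cos\theta|}{2\theta}\Bigl(2-\frac\pi2\Bigr)2^{-k}.$$

The coefficient of $2^{-k}$ is less than $0.465\cdot0.43<\frac15$. Each component of $H$ is a Cayley graph of a subgroup and has the same ratio. □

## 6. Final remarks

Corollary 1 has a conditional consequence for the Lasserre hierarchy. Suppose that no polynomial-time algorithm approximates the value of the maximum cut within a constant factor smaller than $\gamma$. This follows from $\mathrm P\neq\mathrm{NP}$ and the Unique Games Conjecture [15, 20], and the preprint [21] obtains the hardness without that conjecture. Then every fixed Lasserre level has worst-case ratio exactly $\gamma$ on Cayley graphs. In the worst case, none of them improves on the single eigenvalue $\lambda_{\max}(L)$.

For a fixed relative error, Theorem 1 turns a graph on $n$ vertices into one on $\exp(O(n\log n))$ vertices, and it loses nothing in the level of either hierarchy. We do not know how much the number of vertices can be reduced.

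Two further questions remain. We do not know whether (2) holds for Cayley graphs of groups of derived length two, three or four. Nor do we know whether Theorem 2 remains true when the triangle inequalities are added to $\varphi$. Theorem 1 itself cannot hold with $H$ arc-transitive, since the graphs of Corollary 2(iii) violate (6) for small $\varepsilon$.
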